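# A Hall-type rank condition for strong stationarity in mathematical programs with switching constraints

Claude

*Autonomous unpublished manuscript*

### With applications to switching control and either-or-constraints

**Abstract** Mehlitz proved that local minimizers of switching-constrained programs are Mordukhovich-stationary under a tailored Guignard condition and strongly stationary under a tailored linear independence condition. We sharpen both results. The constraint gradients determine a set of biactive indices, the *core*, which can be computed in polynomial time. Under the tailored Guignard condition, every local minimizer has a Mordukhovich multiplier that vanishes on all biactive pairs outside the core. In Fritz John form, this holds without any constraint qualification. The core is empty exactly if any $j\ge1$ biactive pairs have rank at least $j+1$ modulo the other active gradients, whereas linear independence requires rank $2j$. Together with the Mangasarian–Fromovitz condition for the other constraints, this rank condition makes local minimizers strongly stationary. Unless the linearization cone is trivial, the resulting constraint qualification is the weakest first-order condition with this property that depends on each biactive pair only through the span of its gradients. If at most one inequality is active, the last restriction can be dropped. We give applications to switching control with terminal constraints and to either-or-constraints.

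**Keywords** Constraint qualifications · Independent transversals · Optimality conditions · Strong stationarity · Switching constraints

**Mathematics Subject Classification** 90C30 · 90C33 · 90C46

## 1 Introduction

We consider the *mathematical program with switching constraints*

$$
\begin{aligned}
f(x)&\to\min\\
g_i(x)&\le0 && i=1,\dots,m\\
h_j(x)&=0 && j=1,\dots,p\\
G_k(x)H_k(x)&=0 && k=1,\dots,l
\end{aligned}\tag{MPSC}
$$

with continuously differentiable functions on $\mathbb R^n$. Such problems arise from discretized switching control and from logical constraints. Their difficulty lies in the *biactive* indices, at which both $G_k$ and $H_k$ vanish.

The first-order theory of (MPSC) goes back to Mehlitz [13]. He showed that a local minimizer is Mordukhovich- (M-) stationary under the Guignard-type condition MPSC-GCQ [13, Theorem 5.1], and strongly (S-) stationary under the linear independence condition MPSC-LICQ [13, Theorem 4.1]. M-stationarity requires one multiplier of each biactive pair to vanish, while S-stationarity requires both to vanish.

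Li and Guo [11] identified the weakest constraint qualification for M-stationarity and added verifiable sufficient conditions. Liang and Ye [12] transferred to (MPSC) the refined stationarity notions of Gfrerer [7] and the $\mathcal Q$-stationarity of Benko and Gfrerer [1, 2]. Criteria under which a $\mathcal Q$- or M-stationary point is S-stationary can be found in [3, 12]. The general nondegeneracy conditions for S-stationarity in [8, Theorem 4] and [14] amount to MPSC-LICQ when applied to (MPSC).

Our purpose is to determine at which biactive indices S-stationarity can fail. Let $r(K)$ be the rank of the gradients of the biactive pairs in $K$ modulo the other active gradients. We call the largest minimizer $K^*$ of $r(K)-|K|$ the *core*, and we prove the following.

1. Under MPSC-GCQ, a local minimizer has an M-multiplier that vanishes on all biactive pairs outside $K^*$. At each index of $K^*$, one may prescribe which of the two multipliers is zero. Without any constraint qualification, the same holds in Fritz John form (Theorem 4.1).
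2. If $r(K)\ge|K|+1$ for all nonempty $K$, then a local minimizer is S-stationary, provided that MPSC-GCQ holds or the remaining constraints satisfy the Mangasarian–Fromovitz condition (Theorem 5.1). MPSC-LICQ demands $r(K)=2|K|$.
3. If all branches of the problem have linearly independent active gradients, no index can be removed from the core (Theorem 5.2). If the linearization cone is nontrivial, the rank and Mangasarian–Fromovitz conditions together are the weakest first-order condition for S-stationarity that sees each biactive pair only through the span of its gradients. This last restriction is unnecessary if at most one inequality is active (Theorem 5.3).

The proof of [13, Theorem 5.1] already shows that, under MPSC-GCQ, a local minimizer is a Karush–Kuhn–Tucker (KKT) point of every branch. What is new here is that all pairs outside the core can be deleted from these conditions simultaneously. Our combinatorial tools are classical. We use Rado's theorem [18], and the core is a block of a Dulmage–Mendelsohn-type decomposition [4, 15]. Hall conditions with surplus one are familiar in matching theory, see e.g. [17]. We are not aware of an earlier use of these tools for the stationarity theory of (MPSC).

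Section 2 gives a motivating example, and Sect. 3 collects the background. The main theorem is proved in Sect. 4. In Sect. 5, we study the resulting constraint qualification and its sharpness. Sections 6 and 7 treat switching control and either-or-constraints, and Sect. 8 concludes.

## 2 A motivating example

Suppose that, in each of $l\ge2$ time steps, the level of an actuator is either held or set to zero. The levels $x=(x_0,\dots,x_l)$ then satisfy

$$
x_k(x_k-x_{k-1})=0\qquad k=1,\dots,l. \tag{1}
$$

At the origin, all $l$ constraints are biactive. Their $2l$ gradients lie in $\mathbb R^{l+1}$, so MPSC-LICQ fails. Choosing a vanishing factor in each constraint gives $2^l$ branches, each of which is a line.

For $f(x)=x_l$, the origin is optimal on all branches but one. In particular, it is M-stationary, although $f$ decreases along the feasible direction $-(1,\dots,1)$.

On the other hand, the feasible lines through the vectors $e_0+\dots+e_k$, $k=0,\dots,l$, span $\mathbb R^{l+1}$. Hence, for any objective, the origin can be a local minimizer only if it is S-stationary. Two branches fixed in advance, as used in [13, Theorem 4.1] and for $\mathcal Q$-stationarity, cannot reveal this, because two lines do not span $\mathbb R^{l+1}$.

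We will see that the reason is a count of dimensions. The gradients of the pairs in a nonempty set $K$ span a space containing $e_k$ for $k\in K$ as well as $e_{\min K-1}$. Thus, they have rank at least $|K|+1$.

## 3 Preliminaries

Let $X$ be the feasible set of (MPSC), and fix $\bar x\in X$. All gradients are evaluated at $\bar x$. We denote by $I^g$ the set of active inequalities. The sets $I^G$, $I^H$, and $I^{GH}$ contain the indices $k$ at which only $G_k$, only $H_k$, or both functions vanish at $\bar x$, respectively. We call

$$
g(x)\le0,\qquad h(x)=0,\qquad G_k(x)=0\ \ (k\in I^G),\qquad H_k(x)=0\ \ (k\in I^H)
$$

the *common constraints*.

For $K\subset I^{GH}$, let $\mathcal P(K)$ be the set of ordered partitions $\alpha=(\alpha_1,\alpha_2)$ of $K$ into two possibly empty sets. The program NLP($\alpha$) minimizes $f$ subject to the common constraints and

$$
G_k(x)=0\ \ (k\in\alpha_1),\qquad H_k(x)=0\ \ (k\in\alpha_2).
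$$

Its feasible set is $X_\alpha$, and its linearization cone at $\bar x$ is $\mathcal L_\alpha$. For $K=I^{GH}$, we speak of a *branch* and use the letter $\beta$. Near $\bar x$, the set $X$ is the union of the sets $X_\beta$. For $K=\varnothing$, we obtain the *relaxed program*. Its linearization cone $\mathcal L$ is also that of (MPSC).

The multiplier system of NLP($\alpha$) reads

$$
\begin{gathered}
0=\lambda_0\nabla f+\sum_{i\in I^g}\lambda_i\nabla g_i+\sum_{j=1}^p\rho_j\nabla h_j+\sum_{k\in I^G\cup\alpha_1}\mu_k\nabla G_k+\sum_{k\in I^H\cup\alpha_2}\nu_k\nabla H_k,\\
\lambda_0\ge0,\qquad\lambda_i\ge0\ \ (i\in I^g).
\end{gathered}\tag{2}
$$

Multipliers that do not appear are set to zero. The point $\bar x$ is a *Fritz John point* of NLP($\alpha$) if (2) has a nontrivial solution. It is a *KKT point* if there is a solution with $\lambda_0=1$, which means that $-\nabla f$ belongs to the polar cone $\mathcal L_\alpha^\circ$. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds if there is no nontrivial solution with $\lambda_0=0$. The linear independence constraint qualification (LICQ) holds if the constraint gradients in (2) are linearly independent.

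A *W-multiplier* solves (2) with $\lambda_0=1$ and with both $\alpha_1$ and $\alpha_2$ replaced by $I^{GH}$. It is an *M-multiplier* if $\mu_k\nu_k=0$ for all $k\in I^{GH}$, and an *S-multiplier* if $\mu_k=\nu_k=0$ for all $k\in I^{GH}$. M- and S-stationarity mean that such multipliers exist. Thus, the M-multipliers are the KKT multipliers of the branches, and the S-multipliers are those of the relaxed program.

For a closed set $Y\ni\bar x$, we write $\mathcal T_Y$, $\widehat{\mathcal N}_Y=\mathcal T_Y^\circ$, and $\mathcal N_Y$ for its tangent, Fréchet normal, and limiting normal cone at $\bar x$. By [13, Lemma 5.1],

$$
\mathcal T_X=\bigcup_\beta\mathcal T_{X_\beta}\subset\mathcal L^{\rm MPSC}:=\bigcup_\beta\mathcal L_\beta\subset\mathcal L. \tag{3}
$$

We use the following constraint qualifications from [13]:

- MPSC-LICQ: the active gradients of the common constraints and all $\nabla G_k,\nabla H_k$, $k\in I^{GH}$, are linearly independent;
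- MPSC-ACQ: $\mathcal T_X=\mathcal L^{\rm MPSC}$;
- MPSC-GCQ: $\widehat{\mathcal N}_X=(\mathcal L^{\rm MPSC})^\circ$;
- GCQ: $\widehat{\mathcal N}_X=\mathcal L^\circ$.

MPSC-ACQ implies MPSC-GCQ. It holds if all branches satisfy MFCQ or if $g,h,G,H$ are affine [13, Lemma 5.3, Corollary 5.2].

**Lemma 3.1** ([19, Theorems 6.11 and 6.12, Corollary 6.15]) *Let $Y\ni\bar x$ be closed.*

1. *We have $\eta\in\widehat{\mathcal N}_Y$ if and only if some continuously differentiable function with gradient $-\eta$ at $\bar x$ has a local minimum on $Y$ at $\bar x$.*
2. *Let $F$ be continuously differentiable, and let $\bar x$ locally minimize $f$ on $\{x\in Y\mid F(x)=0\}$. Then there is $(\lambda_0,y)\ne0$ with $\lambda_0\in\{0,1\}$ and $-\lambda_0\nabla f-\nabla F^\top y\in\mathcal N_Y$.*

By the first statement, GCQ holds if and only if $\bar x$ is S-stationary for every objective that it locally minimizes, cf. [9].

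**Lemma 3.2** (Rado [18], Perfect [16]) *Let $A_k$, $k\in K$, be finitely many nonempty finite subsets of a vector space. The largest rank of a selection $v_k\in A_k$, $k\in K$, equals*

$$
\min_{J\subset K}\Big(\operatorname{rank}\bigcup_{k\in J}A_k+|K\setminus J|\Big).
$$

*In particular, a linearly independent selection exists if and only if $\operatorname{rank}\bigcup_{k\in J}A_k\ge|J|$ for all $J\subset K$.*

## 4 Stationarity conditions on the core

Let $U$ be the span of the gradients of the active common constraints. For $k\in I^{GH}$ and $K\subset I^{GH}$, set

$$
P_k:=\operatorname{span}\{\nabla G_k,\nabla H_k\},\qquad U(K):=U+\sum_{k\in K}P_k,
$$

$$
r(K):=\dim U(K)-\dim U,\qquad\sigma(K):=r(K)-|K|.
$$

Since $U(K\cup J)=U(K)+U(J)$ and $U(K\cap J)\subset U(K)\cap U(J)$, the function $\sigma$ is submodular:

$$
\sigma(K\cup J)+\sigma(K\cap J)\le\sigma(K)+\sigma(J).
$$

Hence, the union of two minimizers of $\sigma$ is again a minimizer.

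**Definition 4.1** The largest minimizer $K^*$ of $\sigma$ is called the *core* of (MPSC) at $\bar x$.

The core does not depend on $f$. An index $k$ belongs to it if and only if the minimum of $\sigma$ is attained at a set containing $k$. For rational gradients, $K^*$ can therefore be found in polynomial time by submodular minimization [20].

We call a branch *full* if $U$ and the biactive gradients selected by this branch span a space containing $U(K^*)$.

**Lemma 4.1**

1. *For every nonempty $J\subset I^{GH}\setminus K^*$, we have $r(K^*\cup J)\ge r(K^*)+|J|+1$.*
2. *The core is empty if and only if $r(K)\ge|K|+1$ for all nonempty $K\subset I^{GH}$.*
3. *If a branch satisfies LICQ, then it is full and $r(K^*)=|K^*|$.*

*Proof* The set $K^*\cup J$ does not minimize the integer-valued function $\sigma$, which gives the first statement. If $K^*=\varnothing$, this is the inequality of the second statement. Conversely, that inequality makes $\varnothing$ the only minimizer.

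Finally, $\sigma(K^*)\le\sigma(\varnothing)=0$ yields $r(K^*)\le|K^*|$. A branch satisfying LICQ selects $|K^*|$ vectors from $U(K^*)$ that are linearly independent modulo $U$. So equality holds, and these vectors span $U(K^*)$ modulo $U$. □

The surplus of one in the first statement leaves room for an additional vector. We will use it for the gradient of the objective.

**Lemma 4.2** *For every $\eta\in\mathbb R^n$, there is $\gamma\in\mathcal P(I^{GH}\setminus K^*)$ such that the vectors $\nabla G_k$ $(k\in\gamma_1)$ and $\nabla H_k$ $(k\in\gamma_2)$ are linearly independent modulo $V:=U(K^*)+\operatorname{span}\{\eta\}$.*

*Proof* For nonempty $J\subset I^{GH}\setminus K^*$, Lemma 4.1 gives

$$
\dim\Big(V+\sum_{k\in J}P_k\Big)-\dim V\ge\dim U(K^*\cup J)-\dim U(K^*)-1\ge|J|.
$$

Now apply Lemma 3.2 to the images of the sets $\{\nabla G_k,\nabla H_k\}$ in $\mathbb R^n/V$. □

We can now prove the main result.

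**Theorem 4.1** *Let $\bar x$ be a local minimizer of (MPSC), and let $\alpha\in\mathcal P(K^*)$ be arbitrary. Then $\bar x$ is a Fritz John point of NLP($\alpha$). It is a KKT point of NLP($\alpha$) under either of the following conditions:*

1. *MPSC-GCQ holds at $\bar x$;*
2. *$\mathcal N_{X_\alpha}\subset\mathcal L_\alpha^\circ$.*

*Proof* Take $\gamma$ and $V$ from Lemma 4.2 for $\eta:=\nabla f$, and consider the branch $\beta:=(\alpha_1\cup\gamma_1,\alpha_2\cup\gamma_2)$. Let any solution of the multiplier system (2) of NLP($\beta$) be given. All terms except those indexed by $\gamma_1\cup\gamma_2$ belong to $V$. Therefore,

$$
\sum_{k\in\gamma_1}\mu_k\nabla G_k+\sum_{k\in\gamma_2}\nu_k\nabla H_k\in V. \tag{4}
$$

By the choice of $\gamma$, all coefficients in (4) vanish. Thus, every solution of the multiplier system of NLP($\beta$) solves that of NLP($\alpha$).

Since $\bar x$ locally minimizes NLP($\beta$), the Fritz John theorem provides a nontrivial solution. This proves the first assertion. Under MPSC-GCQ, we have

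$$
-\nabla f\in\widehat{\mathcal N}_X=(\mathcal L^{\rm MPSC})^\circ\subset\mathcal L_\beta^\circ,
$$

so there is a solution with $\lambda_0=1$.

Now assume the second condition. We apply Lemma 3.1 with $Y:=X_\alpha$ to the equations indexed by $\gamma_1\cup\gamma_2$. This gives multipliers, not all zero, with $\lambda_0\in\{0,1\}$ and

$$
-\lambda_0\nabla f-\sum_{k\in\gamma_1}\mu_k\nabla G_k-\sum_{k\in\gamma_2}\nu_k\nabla H_k\in\mathcal N_{X_\alpha}\subset\mathcal L_\alpha^\circ\subset U(K^*).
$$

Again (4) holds, and its coefficients vanish. Hence, $\lambda_0=1$ and $-\nabla f\in\mathcal L_\alpha^\circ$. □

The second condition involves no biactive pair outside the core. It holds if the constraints of NLP($\alpha$) admit a local Lipschitzian error bound at $\bar x$ [10, Theorem 4.1], and in particular under MFCQ.

Note that $\bar x$ need not be a local minimizer of NLP($\alpha$). For instance, minimize $x_1x_2$ subject to $x_1x_2=0$. The core at the origin is empty, and the relaxed program has a saddle point there.

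**Corollary 4.1** *Let $\bar x$ be a local minimizer of (MPSC). Assume that MPSC-GCQ holds, or that $\mathcal N_{X_\alpha}\subset\mathcal L_\alpha^\circ$ for one $\alpha\in\mathcal P(K^*)$. Then there is an M-multiplier with*

$$
\mu_k=\nu_k=0\qquad\text{for all }k\in I^{GH}\setminus K^*.
$$

This strengthens [13, Theorem 5.1]. The same argument describes the normal cone.

**Corollary 4.2** *At every feasible point,*

$$
(\mathcal L^{\rm MPSC})^\circ=\bigcap_{\alpha\in\mathcal P(K^*)}\mathcal L_\alpha^\circ. \tag{5}
$$

*If $I^g=\varnothing$ and all branches satisfy LICQ, then $\widehat{\mathcal N}_X=U(K^*)$.*

*Proof* We have $\mathcal L_\beta\subset\mathcal L_\alpha$ if $\alpha$ is the restriction of $\beta$ to $K^*$, which gives the inclusion $\supset$. For the converse, let $\eta\in(\mathcal L^{\rm MPSC})^\circ$ and repeat the first paragraph of the proof of Theorem 4.1 with $-\eta$ in place of $\nabla f$.

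Under the additional assumptions, MPSC-GCQ holds. The gradients selected by any $\alpha\in\mathcal P(K^*)$ are linearly independent modulo $U$, and $r(K^*)=|K^*|$. Hence, $\mathcal L_\alpha^\circ=U(K^*)$. □

In the latter situation, one submodular computation and one linear system decide whether any of the $2^{|I^{GH}|}$ branches contains a descent direction.

## 5 A Hall-type constraint qualification

### 5.1 Derivation of MPSC-HCQ

We now turn to the case of an empty core.

**Definition 5.1** The *Hall condition* holds at $\bar x$ if

$$
r(K)\ge|K|+1\qquad\text{for all nonempty }K\subset I^{GH}. \tag{H}
$$

If, in addition, the relaxed program satisfies MFCQ at $\bar x$, we say that *MPSC-HCQ* holds.

**Theorem 5.1** *Let $\bar x$ be a local minimizer of (MPSC) at which (H) holds. Assume that MPSC-GCQ holds, or that the common constraints satisfy MFCQ or a local Lipschitzian error bound at $\bar x$. Then $\bar x$ is S-stationary.*

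*Proof* By Lemma 4.1, the core is empty. So the claim follows from Corollary 4.1. □

### 5.2 Relations to other constraint qualifications

MPSC-LICQ gives $r(K)=2|K|$ for all $K$. Together with Theorem 5.1 and Lemma 3.1, this shows

$$
\text{MPSC-LICQ}\ \Longrightarrow\ \text{MPSC-HCQ}\ \Longrightarrow\ \text{GCQ}.
$$

Moreover, MPSC-GCQ and GCQ are equivalent under (H).

The gap in the first implication can be large. System (1) satisfies MPSC-HCQ at the origin, although its $2l$ biactive gradients have rank only $l+1$. Since ranks are lower semicontinuous, MPSC-HCQ persists under all perturbations of the constraint functions that keep their values at $\bar x$ and change their gradients only slightly.

MPSC-HCQ does not even imply MPSC-ACQ.

**Example 5.1** In $\mathbb R^3$, consider

$$
x_1x_2=0,\qquad(x_1+|x|^2)\,x_3=0
$$

at the origin. We have $r(\{1\})=r(\{2\})=2$ and $r(\{1,2\})=3$, so MPSC-HCQ holds. The four branches are the origin, the $x_1$-axis, the $x_2$-axis, and a circle tangent to the $x_3$-axis. Thus, $\mathcal T_X$ is the union of the three axes, while $(0,1,1)\in\mathcal L^{\rm MPSC}$.

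**Remark 5.1** Under MPSC-GCQ, Theorem 4.1 can be combined with the partial linear independence argument known from complementarity-constrained programming [21]. Let $\bar x$ be a KKT point of NLP($\alpha$) for all $\alpha\in\mathcal P(K)$, and let $k\in K$. Suppose that $\nabla G_k$ lies outside the space $V$ spanned by $U$ and the other $2|K|-1$ gradients of $K$. A partition selecting $H_k$ shows $\nabla f\in V$. So $\mu_k=0$ for every partition selecting $G_k$, and $k$ can be deleted from $K$. The same applies with $G_k$ and $H_k$ interchanged.

### 5.3 Sharpness

By the *first-order data* of a constraint system, we mean the values and gradients of its functions at $\bar x$. A branch is called *regular* if it satisfies MFCQ. A suitable quadratic perturbation eliminates all other branches at once.

**Lemma 5.1** *There is a constraint system with the same first-order data whose feasible set $\tilde X$ satisfies*

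$$
\mathcal T_{\tilde X}=\{0\}\cup\bigcup_{\beta\text{ regular}}\mathcal L_\beta.
$$

*Proof* We replace each constraint function $\varphi\in\{g_i,h_j,G_k,H_k\}$ by

$$
\tilde\varphi(x):=\varphi(\bar x)+\nabla\varphi\cdot(x-\bar x)+c_\varphi|x-\bar x|^2.
$$

For each nonregular branch $\beta$, fix a nontrivial solution $y^\beta=(y^\beta_\varphi)$ of (2) with $\lambda_0=0$, and set $\kappa_\beta:=\sum_\varphi y_\varphi^\beta c_\varphi$.

First, consider those $\beta$ for which all inequality multipliers in $y^\beta$ vanish. By avoiding finitely many hyperplanes, we choose the constants of $h_j,G_k,H_k$ so that $\kappa_\beta\ne0$ for these branches. After replacing $y^\beta$ by $-y^\beta$ where necessary, we have $\kappa_\beta>0$. Next, we choose the constants of the $g_i$ so large that $\kappa_\beta>0$ also for the remaining nonregular branches.

If $x$ is feasible for a nonregular branch $\beta$ of the new system, then

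$$
0\ge\sum_\varphi y_\varphi^\beta\tilde\varphi(x)=\kappa_\beta|x-\bar x|^2,
$$

so $x=\bar x$. A regular branch has tangent cone $\mathcal L_\beta$. Now (3) gives the claim. □

**Lemma 5.2** *Suppose that $\mathcal T_X\subset\{0\}\cup\bigcup_{\beta\in\mathcal B}\mathcal L_\beta$ for a family $\mathcal B$ of full branches. Then $\bar x$ is a local minimizer for some objective whose W-multipliers all have at least $r(K^*)$ nonzero entries among $\mu_k,\nu_k$, $k\in I^{GH}$. In particular, GCQ fails if $r(K^*)>0$.*

*Proof* Consider the finitely many spaces $U+\operatorname{span}S$, where $S$ is a set of fewer than $r(K^*)$ biactive gradients. For reasons of dimension, none of them contains $U(K^*)$. Hence, some $\eta\in U(K^*)$ lies outside all of them.

For each $\beta\in\mathcal B$, the vector $\eta$ is a linear combination of the active constraint gradients of NLP($\beta$). For sufficiently large $t$, we therefore have

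$$
\eta':=\eta+t\sum_{i\in I^g}\nabla g_i\in\bigcap_{\beta\in\mathcal B}\mathcal L_\beta^\circ\subset\widehat{\mathcal N}_X.
$$

Since $\eta'-\eta\in U$, the vector $\eta'$ also lies outside all the above spaces. Lemma 3.1 provides the desired objective, with gradient $-\eta'$. □

The next result shows that Theorem 4.1 cannot be improved by using values and gradients alone.

**Theorem 5.2**

1. *Let the feasible point $\bar x$ be a Fritz John point of NLP($\alpha$) for all $\alpha\in\mathcal P(K^*)$. Then $\bar x$ is a local minimizer of a problem (MPSC) whose objective and constraint functions have the same values and gradients at $\bar x$ as the given ones.*
2. *Let all branches satisfy LICQ at $\bar x$. Whenever $\bar x$ is a local minimizer, every M-multiplier vanishes on all biactive pairs outside $K^*$. Moreover, $\bar x$ is a local minimizer for some objective whose M-multipliers all satisfy $(\mu_k,\nu_k)\ne(0,0)$ for every $k\in K^*$.*

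*Proof* In the first situation, extending the multipliers by zero shows that $\bar x$ is a Fritz John point of every branch. Hence, it is a KKT point of every regular branch. For the system of Lemma 5.1, this means $-\nabla f\in\widehat{\mathcal N}_{\tilde X}$. The objective is obtained from Lemma 3.1 by adding a constant.

In the second situation, MPSC-GCQ holds. An M-multiplier is the unique KKT multiplier of some branch $\beta$. It therefore coincides with the multiplier that Theorem 4.1 provides for the restriction of $\beta$ to $K^*$. So it vanishes on the biactive pairs outside $K^*$.

By Lemma 4.1, all branches are full and $r(K^*)=|K^*|$. For the objective of Lemma 5.2, every M-multiplier thus has at least $|K^*|$ nonzero biactive entries. They all belong to $K^*$, and each pair contains at most one. □

We now characterize MPSC-HCQ. The case $\mathcal L=\{0\}$ is excluded because GCQ then holds trivially.

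**Theorem 5.3** *Assume $\mathcal L\ne\{0\}$, and consider the following statements.*

(a) *MPSC-HCQ holds at $\bar x$.*

(b) *GCQ holds at $\bar x$ for every constraint system with the same function values at $\bar x$, the same gradients of the common constraints, and the same spaces $P_k$, $k\in I^{GH}$.*

(c) *GCQ holds at $\bar x$ for every constraint system with the same first-order data.*

(d) *GCQ holds at $\bar x$ for the given system.*

*Then* (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). *If $|I^g|\le1$, then* (a), (b), *and* (c) *are equivalent. If all branches satisfy LICQ, then all four statements are equivalent.*

*Proof* MPSC-HCQ depends only on the data fixed in (b), so (a) implies (b). The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) are obvious.

*(b) $\Rightarrow$ (a).* The lineality space of $\mathcal L$ is $U^\perp$. Hence,

$$
\mathcal L=U^\perp+\operatorname{cone}\{d_1,\dots,d_s\},
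$$

where $d_1,\dots,d_s$ generate the extreme rays of the pointed polyhedral cone $\mathcal L\cap U$, and $s=0$ is allowed. We choose new gradients $a_k,a_k'\in P_k$ for the biactive pairs such that

- (i) $a_k$ and $a_k'$ span $P_k$;
- (ii) every branch is full;
- (iii) $(a_k\cdot d_j)(a_k'\cdot d_j)\ne0$ whenever $d_j$ is not orthogonal to $P_k$.

These are finitely many requirements. Each of them holds off a proper algebraic subset of $\prod_k(P_k\times P_k)$, provided that it can be met at all. This is clear for (i) and (iii). For (ii), apply Lemma 3.2 in $\mathbb R^n/U$. It yields $v_k\in P_k$, $k\in K^*$, whose rank modulo $U$ is

$$
\min_{J\subset K^*}\big(r(J)+|K^*\setminus J|\big)=|K^*|+\sigma(K^*)=r(K^*).
$$

So (ii) is met by taking $a_k=a_k'=v_k$ for $k\in K^*$. Consequently, a simultaneous choice is possible. It changes none of $\mathcal L$, $r$, and $K^*$.

Apply Lemma 5.1 to the new first-order data. From here on, branches refer to the resulting system, which satisfies GCQ by (b). If no branch were regular, we would obtain $\mathcal L^\circ=\widehat{\mathcal N}_{\tilde X}=\mathbb R^n$, contrary to $\mathcal L\ne\{0\}$. So some branch is regular, and the relaxed program satisfies MFCQ.

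Suppose that there is an index $k\in K^*$. By (ii) and Lemma 5.2, GCQ forces $r(K^*)=0$, so $P_k\subset U$. Since sums of polyhedral cones are closed, GCQ and (3) also give $\mathcal L=\sum_\beta\mathcal L_\beta$.

Fix $j$, and write $d_j=\sum_\beta d^\beta$ with $d^\beta\in\mathcal L_\beta$. The orthogonal projection $\pi$ onto $U$ maps $\mathcal L$ into $\mathcal L\cap U$. Since $d_j$ is extreme, we have $\pi(d^\beta)=\tau_\beta d_j$ with $\tau_\beta\ge0$, and $\tau_\beta>0$ for some $\beta$. For this branch,

$$
0=(a_k\cdot d^\beta)(a_k'\cdot d^\beta)=\tau_\beta^2\,(a_k\cdot d_j)(a_k'\cdot d_j).
$$

By (iii), $d_j$ is orthogonal to $P_k$.

As $j$ was arbitrary and $P_k\subset U$, the space $P_k$ is orthogonal to $\mathcal L$. In particular, $-a_k,-a_k'\in\mathcal L^\circ$. Then system (2) of every branch has a solution with $\lambda_0=0$ and with $\mu_k=1$ or $\nu_k=1$. So no branch is regular, which is a contradiction. Hence, $K^*=\varnothing$.

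*(c) $\Rightarrow$ (a) for $|I^g|\le1$.* Any linear dependence among the active gradients of a branch can be scaled so that its single inequality multiplier, if there is one, is nonnegative. Hence, regular branches satisfy LICQ.

Apply Lemma 5.1 to the given data. As before, some branch is regular, and the relaxed program satisfies MFCQ. By Lemma 4.1, all regular branches are full and $r(K^*)=|K^*|$. Now GCQ and Lemma 5.2 give $K^*=\varnothing$.

*(d) $\Rightarrow$ (a) if all branches satisfy LICQ.* The relaxed program satisfies LICQ, all branches are full, and $r(K^*)=|K^*|$. Lemma 5.2, applied to the given system, yields $K^*=\varnothing$. □

With two active inequalities, (c) no longer implies (a). The system $z_1,z_2\ge0$, $(z_1-z_2)x=0$ has two regular branches at the origin, and their linearization cones sum to $\mathcal L$. So (c) holds, but $r(\{1\})=1$. In fact, no polynomially checkable condition characterizes (c) in general, unless $\mathrm P=\mathrm{NP}$.

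**Proposition 5.1** *Deciding statement* (c) *is NP-hard, even for linear constraint functions with integer coefficients whose branches are all regular.*

*Proof* We reduce from the NP-complete problem PARTITION [6]. Given $c\in\mathbb N^s$, it asks whether $c\cdot\varepsilon=0$ for some $\varepsilon\in\{-1,1\}^s$. Let $Y$ be the set of all $(t,y,y')\in\mathbb R^{2s+1}$ with

$$
y_iy_i'=0,\qquad t(y_i+y_i'-t)=0\quad(i=1,\dots,s),\qquad t\,\big(c\cdot(y-y')\big)=0.
$$

The cone $Y=-Y$ contains the unit vectors belonging to $y$ and $y'$. It contains a point with $t\ne0$ if and only if the instance is solvable. Hence, $\operatorname{span}Y=\mathbb R^{2s+1}$ exactly for solvable instances.

Now add to each factor of each switching constraint the difference of two new variables, and require all new variables to be nonnegative. At the origin, all branches are regular. So (c) is equivalent to $\sum_\beta\mathcal L_\beta=\mathcal L$, where $\mathcal L$ is the product of $\mathbb R^{2s+1}$ and a nonnegative orthant.

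The sum $\sum_\beta\mathcal L_\beta$ contains the unit vector of each new variable, because this vector makes only one factor nonzero. The elements of the sum with vanishing new variables form $\operatorname{span}Y\times\{0\}$. Thus, (c) holds if and only if the instance is solvable. □

## 6 Strong stationarity for discretized switching control with terminal constraints

In [13, Section 6], S-stationarity is obtained for a discretized control problem by verifying MPSC-LICQ. We add $q\ge1$ terminal constraints and consider

$$
\begin{aligned}
f(y,u,v)&\to\min\\
\mathbf Ay-\mathbf Bu-\mathbf Cv&=\mathbf d,\qquad\mathbf Ey=\mathbf e,\\
u_kv_k=0,\qquad\underline u_k\le u_k&\le\overline u_k,\qquad\underline v_k\le v_k\le\overline v_k\qquad k=1,\dots,l.
\end{aligned}\tag{6}
$$

Here, $f$ is continuously differentiable, $\mathbf A$ is invertible, and $\mathbf E$ has $q$ rows. The lower bounds are negative and the upper bounds are positive. Let $b_k,b_k'\in\mathbb R^q$ be the columns of $\mathbf E\mathbf A^{-1}\mathbf B$ and $\mathbf E\mathbf A^{-1}\mathbf C$, respectively.

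At a feasible point, $I^{GH}$ consists of the *idle* time steps, where $u_k=v_k=0$. We call a control component *free* if it is nonzero and lies strictly between its bounds. Let $Z$ be the span of the columns belonging to the free components. MPSC-LICQ holds if and only if $Z=\mathbb R^q$, so it fails whenever fewer than $q$ components are free. The Hall condition can use the idle steps as well.

**Theorem 6.1** *Let $\bar x=(\bar y,\bar u,\bar v)$ be a local minimizer of (6). Suppose that there are $w_k\in\{b_k,b_k'\}$, $k\in I^{GH}$, with*

$$
Z+\operatorname{span}\{w_k\mid k\in I^{GH}\setminus\{j\}\}=\mathbb R^q\qquad\text{for every }j\in I^{GH}.
$$

*Then $\bar x$ is S-stationary. This applies, in particular, if there are at least $q+1$ idle steps and any $q$ of the columns $b_1,\dots,b_l$ are linearly independent.*

*Proof* Put $Z(J):=Z+\operatorname{span}\{b_k,b_k'\mid k\in J\}$, and let $n_0$ be the number of free components. The space $U(K)^\perp$ consists of the solutions of the homogeneous state and terminal equations whose controls are supported on the free components and on the steps in $I^{GH}\setminus K$. Eliminating the state gives

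$$
\dim U(K)^\perp=n_0+2|I^{GH}\setminus K|-\dim Z(I^{GH}\setminus K).
$$

Hence,

$$
r(K)=2|K|-\dim Z(I^{GH})+\dim Z(I^{GH}\setminus K).
$$

For nonempty $K$, pick $j\in K$ and delete the other $|K|-1$ vectors $w_k$, $k\in K$, from the spanning set in the assumption. This shows $\dim Z(I^{GH}\setminus K)\ge q-|K|+1$, and (H) follows. Since the constraint functions are affine, MPSC-GCQ holds. Theorem 5.1 completes the proof. □

For example, discretize the heat equation by the implicit Euler scheme with constant step size. Prescribe the terminal values of $q$ eigenmodes that have distinct eigenvalues and are all excited by the first control. Then $b_k=(s_i\theta_i^{\,l-k+1})_{i=1}^q$ with $s_i\ne0$ and distinct $\theta_i>0$. Any $q$ of these columns are linearly independent, because a nonzero polynomial with at most $q$ terms has at most $q-1$ positive roots.

The number $q+1$ in the theorem cannot be lowered. Take $l=q$ and the terminal constraints $u_k+v_k=0$. Then the zero control is the only feasible one, and it is not S-stationary for the objective $u_1$.

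## 7 Necessary optimality conditions for either-or- and matroid constraints

The argument of Sect. 4 is not restricted to pairs. Let $E$ be the finite ground set of a matroid with rank function $\operatorname{rk}$. For $e\in E$, let $F_e$ be continuously differentiable, and let $D_e$ be $\{0\}$ or $(-\infty,0]$. We consider

$$
f(x)\to\min,\qquad g(x)\le0,\qquad h(x)=0,\qquad\{e\in E\mid F_e(x)\notin D_e\}\text{ is independent.} \tag{7}
$$

Partition matroids with blocks of size two give switching constraints and either-or-constraints. Larger blocks model the rule that at most one of several controls is nonzero. Uniform matroids give cardinality constraints.

Fix a feasible point $\bar x$, and set

$$
S:=\{e\mid F_e(\bar x)\notin D_e\},\qquad E_0:=\{e\mid F_e(\bar x)=0\}.
$$

For $A\subset E_0$, let NLP$[A]$ be the program that minimizes $f$ subject to $g(x)\le0$, $h(x)=0$, and $F_e(x)\in D_e$ for $e\in A$. Let $W(A)$ be the span of its active constraint gradients. The function

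$$
\hat\sigma(A):=\dim W(A)+\operatorname{rk}(S\cup A)-|A|
$$

is submodular. We denote its largest minimizer by $A^*$.

We need the matroid partition theorem [5]. For two matroids on a set $R$ with rank functions $r_1$ and $r_2$, it states that $R$ splits into an independent set of the first and an independent set of the second if and only if $r_1(J)+r_2(J)\ge|J|$ for all $J\subset R$.

**Theorem 7.1** *Let $\bar x$ be a local minimizer of (7), and let $B\subset A^*$ be such that $S\cup B$ is independent. Then $\bar x$ is a Fritz John point of NLP$[A^*\setminus B]$. It is a KKT point if this program satisfies MFCQ at $\bar x$, or if $g$, $h$, and all $F_e$ are affine.*

*Proof* Put $V:=W(A^*)+\operatorname{span}\{\nabla f\}$ and $R:=E_0\setminus A^*$. For $J\subset R$, let $r_1(J)$ be the rank of the vectors $\nabla F_e$, $e\in J$, modulo $V$, and set

$$
r_2(J):=\operatorname{rk}(S\cup A^*\cup J)-\operatorname{rk}(S\cup A^*).
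$$

Both are matroid rank functions. For nonempty $J$, the inequality $\hat\sigma(A^*\cup J)\ge\hat\sigma(A^*)+1$ gives $r_1(J)+r_2(J)\ge|J|$. So $R$ has a partition $(R_1,R_2)$ with $r_1(R_1)=|R_1|$ and $r_2(R_2)=|R_2|$. By submodularity of $\operatorname{rk}$, the set $S\cup B\cup R_2$ is independent.

Near $\bar x$, a feasible point of NLP$[(A^*\setminus B)\cup R_1]$ can violate $F_e(x)\in D_e$ only for $e\in S\cup B\cup R_2$. It is therefore feasible for (7). Hence, $\bar x$ locally minimizes this program and has Fritz John multipliers, with $\lambda_0=1$ in the affine case.

Reading the multiplier equation modulo $V$ shows that the multipliers indexed by $R_1$ vanish. Finally, MFCQ for NLP$[A^*\setminus B]$ excludes $\lambda_0=0$. □

We specialize this to the either-or-constraints $c_k^1(x)\le0\ \vee\ c_k^2(x)\le0$. As in [13, Section 7], the superscripts in $I^{00}$, $I^{0+}$, $I^{0-}$, and so on indicate the signs of $c_k^1(\bar x)$ and $c_k^2(\bar x)$.

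Let $A_0\subset E_0$ represent the constraints $c_k^1\le0$ $(k\in I^{0+})$ and $c_k^2\le0$ $(k\in I^{+0})$. S-stationarity in the sense of [13, Definition 7.1] means that $\bar x$ is a KKT point of NLP$[A_0]$. In [13, Theorem 7.1], it is proved under linear independence.

**Corollary 7.1** *Let $\bar x$ be a local minimizer of the either-or-constrained program. Assume that, for every nonempty $K\subset I^{00}$, the vectors $\nabla c_k^1,\nabla c_k^2$ $(k\in K)$ have rank at least $|K|+1$ modulo $W(A_0)$. If NLP$[A_0]$ satisfies MFCQ at $\bar x$, or if all constraint functions are affine, then $\bar x$ is S-stationary.*

*Proof* Adding an element to $A$ does not increase $\hat\sigma(A)$ if its partner lies in $S\cup A$. Therefore, $A^*$ consists of $A_0$, the complete pairs of some $K\subset I^{00}$, and a set $B$ of elements coming from $I^{0-}\cup I^{-0}$.

If $K$ were nonempty, we would have

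$$
\hat\sigma(A^*)-\hat\sigma(A_0)\ge(|K|+1)+(|K|+|B|)-(2|K|+|B|)=1,
$$

which contradicts minimality. So $A^*\setminus B=A_0$. Since $S\cup B$ is independent, Theorem 7.1 applies. □

## 8 Final remarks

We have shown that, under MPSC-GCQ, the failure of S-stationarity at a local minimizer is confined to the core. When the core is empty, linear independence can be replaced by a rank condition that asks for $|K|+1$ instead of $2|K|$ dimensions.

The results have two limits. First, the partitions of a nonempty core cannot be checked efficiently in general. Indeed, minimizing $t$ on the set $Y$ from the proof of Proposition 5.1 shows that membership in the cone (5) is coNP-hard to decide. Second, the reduction gives nothing for complementarity constraints written in switching form. Their sign constraints place every $P_k$ inside $U$, so the core is all of $I^{GH}$.

Second-order conditions under MPSC-HCQ remain to be studied. It would also be interesting to know whether the branch from Lemma 4.2 can serve as a pivoting rule in active-set methods.
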